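# Motion planning with few boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sokoban and its pull variants with fixed walls are hard in general, but an instance with $b$ boxes and $N$ cells can be solved in time $O(N^{b+1})$ for fixed $b$. We prove lower bounds for this exponent. Deciding whether a pulling robot can reach a goal is XNLP-hard with parameter $b$, and has no $f(b)N^{o(b)}$ algorithm under the Exponential Time Hypothesis. For the storage version, with pull moves or with push moves, the Strong Exponential Time Hypothesis excludes time $O(N^{b-c})$ for an absolute constant $c$.

## 1 Introduction

Pull-1-F is played on a rectangular board of $N$ cells. Some cells are fixed walls, and $b$ cells hold movable boxes. A robot steps horizontally or vertically onto empty cells. When it steps directly away from an adjacent box, it may pull the box onto the cell it has left. In the *path version* the robot must reach a goal cell. In the *storage version* the boxes must be brought, in any order, to $b$ given cells. Sokoban is the storage version with pushes in place of pulls.

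Ritt [12] proves that the path version is NP-hard, and considers three variants. In Pull-$k$-F the robot may pull a line of up to $k$ boxes. In PullPull-$k$-F every pull is *maximal*: it continues until the robot meets an obstacle. With *handles*, a box can be pulled only towards a side that has a handle. Temprano [13] shows NP-hardness with restricted handles. Pereira, Ritt and Buriol [10] prove that the storage version is PSPACE-complete, and Ani et al. [1] do the same for the path version.

All these reductions use more boxes as the encoded instance grows. They leave open the possibility of a running time such as $2^{O(b)}N^{O(1)}$, which would make large warehouses with few boxes easy. Exhaustive search visits up to $N^{b+1}$ configurations. Related puzzles go both ways: Rush Hour is fixed-parameter tractable in the number of cars [5], while Ricochet Robots is W[SAT]-hard in the number of robots [6]. We know of no earlier result of either kind for Pull-1-F or Sokoban.

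**Table 1.** Complexity of box-moving problems with fixed walls.

| Game type | Earlier results | With $b$ boxes (this paper) |
|---|---|---|
| *Path version* | | |
| Pull-$k$-F | PSPACE-complete [1] | XNLP-hard; no $f(b)N^{o(b)}$ under ETH |
| PullPull-$k$-F | NP-hard [12]; see also [10] | the same |
| Pull-1-F with handles | NP-hard [13] | the same, with three handles |
| *Storage version* | | |
| Pull-1-F | PSPACE-complete [10] | no $O(N^{b-c})$ under SETH |
| Sokoban | PSPACE-complete [3] | no $O(N^{b-c})$ under SETH |

Table 1 lists our results. XNLP is the class of parameterized problems that can be solved nondeterministically in time $f(b)N^{O(1)}$ and space $f(b)\log N$ simultaneously. Hardness for it implies W[$t$]-hardness for all $t$ [2]. The Exponential Time Hypothesis (ETH) states that, for some $\sigma>0$, 3-SAT with $v$ variables has no $O(2^{\sigma v})$ algorithm. Its strong form (SETH) implies that CNF-SAT with $v$ variables and $d$ clauses has no $2^{(1-\varepsilon)v}d^{O(1)}$ algorithm for any $\varepsilon>0$ [7].

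With few boxes, the input has to be written in the walls. Our main device is a *track*, a long corridor holding a single box. The shape of its corners determines the directions in which the robot can get past the box. Demanding passages in alternating directions forces the box along the corridor, and this lets us read the walls like a tape. The next section recalls the tools we borrow. Section 3 treats the path version, Section 4 the storage version, and Section 5 the variants.

## 2 Doors and controllers

A *gadget* has finitely many ports in a cyclic order, finitely many states, and a set of transitions. A transition lets the robot enter at a given port in a given state and leave at a given port, with a new state. If several transitions apply, the robot chooses. In a *planar system*, ports are joined by corridors that may branch but do not cross.

The *self-closing door* has three ports $A,B,O$ and is open or closed. If it is open, the robot can pass from $A$ to $B$, which closes it. The robot can open it by visiting $O$.

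**Theorem 2.1** ([8, Theorem 2.7]). *Every gadget $\Gamma$, in any initial state, is simulated by a planar system of self-closing doors and their mirror images. That is, the system has the ports of $\Gamma$ in the same order on its outer face, and it can replace $\Gamma$ without changing what the robot can do outside $\Gamma$.*

We apply this theorem only to a fixed finite list of gadgets, called *controllers*, which we describe as nondeterministic finite-state programs. An instruction releases the robot at one port and names the ports at which it will be readmitted. The other ports have no transitions in the meantime.

We also use the standard splitting of a CNF formula (see [9]). Given $v$ variables and $d$ clauses, add dummy variables and split the variables into $r$ groups of size $\lceil v/r\rceil$. Each group has $n=2^{\lceil v/r\rceil}$ assignments. Represent an assignment by the vector $a\in\{0,1\}^d$ with $a_h=0$ iff it satisfies clause $h$. This gives lists $L_1,\dots,L_r$ of $n$ vectors each. The formula is satisfiable iff

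$$\text{one can choose a vector from each list so that every coordinate is 0 in some chosen vector.}\tag{1}$$

## 3 Hardness of Pull-1-F

We first build a door, so that every controller costs a constant number of boxes. We then build tapes of arbitrary length from three boxes.

### 3.1 The door

Figure 1 shows three elementary gadgets. The one-way gadget is Ritt's [12]. Related switches and toggles, and the use of one-way gadgets to trap a robot that pulls a box sideways, appear in [1].

```
# i # # # #      # x # # # # #      # a # # # #
# . # . . #      # . # . . . x'     # . # . . #
# . . 1 . #      # . . 1 # # #      # . . 1 . #
# # # 2 . #      # # # 2 . . #      # # # 2 . #
o . . . # #      y'. . . # . #      # # # 3 . #
# # # # # #      # # # # # y #      # . . 4 . #
                                    # . # . . #
                                    # a'# # # #
(a) one-way      (b) switch         (c) toggle
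```
**Figure 1.** Elementary gadgets. Walls are `#`, letters are ports, and digits name cells.

The *one-way gadget* has a box on cell 2. Coming from $i$, the robot pulls it up to 1, walks around it, pulls it back to 2 and leaves at $o$. The box can only ever be on 1, on 2, or on the cell left of 1. For a robot coming from $o$, the box separates it from $i$ before and after every possible pull. So there is never a passage from $o$ to $i$.

The *switch* has one box. In state $X$ the box is on 2 and only the passage $x$–$x'$ is open. In state $Y$ it is on 1 and only $y$–$y'$ is open. Two kinds of pull are possible.

- A robot in the open passage can *flip* the state. It then ends on the side of the primed port of that passage.
- A robot at $x$ in state $Y$, or at $y$ in state $X$, can *jam* that port by pulling the box one cell towards itself. The box then blocks this port forever, and the other three ports are connected.

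The *toggle* has boxes on 2 and 4. Coming from $a$, the robot pulls the first box to 1 and the second to 3, and leaves at $a'$. The resulting configuration is the mirror image of the initial one, so the robot can return in the same way.

Whatever the robot does, it can enter the room of the toggle only from the port by which it last left, which initially counts as $a$. Indeed, the boxes are confined to the cells 1–4 and the two cells left of 1 and 4. They never occupy 2 and 3 together, since the last pull would have put the robot on the other box. So when the robot leaves towards $a$, some box is on 4 or left of 4. A robot coming from $a'$ cannot remove that box from these two cells. The other direction is symmetric.

```
             +---------- z ----------+
             |x'         ^           |x'
          +--+--+        |        +--+--+ x
        y |     | x      |        |     +---[G2]--- O
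 A --->---+ S1  +--->--- u        | S2  |
          |     |        |        |     +---->----- B
          +--+--+      [G1]       +--+--+ y'
             |y'         |           |y
             +---------- m ---->-----+
```
**Figure 2.** The door. The five arrows are one-way gadgets, and $S_1,S_2$ are mirrored switches. The toggles $G_1$ and $G_2$ initially admit the robot from $m$ and from $O$, respectively.

In Figure 2, $S_2$ starts in state $X$. The switch $S_1$ starts in state $Y$ for an open door and in state $X$ for a closed one. We call these the two *standard configurations*.

**Lemma 3.1.** *Figure 2 implements a self-closing door. Every transition of the door can be made with vertical maximal pulls, from one standard configuration to another.*

**Proof.** To open a closed door, the robot goes from $O$ to $z$, flips $S_1$ and returns. To traverse an open door, it goes from $A$ to $m$, flipping $S_1$. It continues through $G_1$ and $u$ to $z$, and flips $S_2$. It returns through $S_1$, $u$ and $G_1$ to $m$. Finally it goes to $B$, flipping $S_2$ back.

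For the converse, we need only consider visits after which the robot leaves Figure 2. A robot that jams a port $y$ is locked in behind a one-way gadget. Port $x$ of $S_1$ can be reached only through the open passage $x'$–$x$, so it is never jammed. Hence only port $x$ of $S_2$ can be jammed in such a visit.

We show that the following holds between visits. The toggles admit the robot only from $m$ and from $O$, and the configuration is either *closed* ($S_1$ in state $X$) or *open* ($S_1$ in state $Y$ and $S_2$ in state $X$).

A visit from $B$ reaches no switch or toggle. Neither does a visit from $A$ that does not pass the first one-way gadget.

Consider a visit from $O$. If $S_2$ is not in state $X$, the robot does not get past it, and the configuration stays closed. Otherwise $G_1$ keeps the robot away from $m$ and from both passages $y$–$y'$. If it flips $S_2$, it can therefore never leave. So it leaves at $O$ with $S_2$ in state $X$, possibly having opened the door.

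Consider a visit from $A$ that passes the one-way gadget. The configuration must be open, or the robot is locked in. The robot reaches port $x$ of $S_2$ only through the open passage, so it cannot jam it. It cannot pass $G_2$, so it must leave at $B$. For this it must go to $z$, flip $S_2$, and return to $m$. The only way from $z$ to $m$ leads through $S_1$ in state $X$ and then through $G_1$. Any later flip of $S_1$ would put the robot in $z$ again. So it leaves a closed configuration, with both toggles as required.

Thus the only passage between different ports is from $A$ to $B$. It needs an open door and closes it, and only a visit from $O$ can reopen it. ∎

### 3.2 Tracks

Tracks are made of the tiles in Figure 3, which may be rotated and reflected. The *lane* of a tile consists of the five cells from `v` through the centre `c` to `<`. This is the *forward* direction.

```
# # v # #    # # v # #    # # v # #    # # v # #    # # v # #
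# # . # #    # # . # #    # # . . #    # # . # #    # . . # #
< . c # #    < . c # #    < . c . #    < . c . #    < . c # #
# # # # #    # . . # #    # # . . #    # . . . #    # . . # #
# # # # #    # # # # #    # # # # #    # # # # #    # # # # #
    E            R            P            Q            M
```
**Figure 3.** End, ratchet, the two passing places, and mark.

The *track* of a word $w_1\cdots w_m$ over $\{P,Q,M\}$ consists of the tiles
$$E,\ w_1,\ R,\ w_2,\ R,\ \dots,\ R,\ w_m,\ E.$$
Their lanes are joined into one, which runs from the *rear end* to the *front end*. The track has one box, initially on the first lane cell of $w_1$.

The tiles can follow any simple path that turns in every tile. We use two layouts. One is a *staircase*. The other is *compact*, and repeats the steps
$$(\uparrow\rightarrow\downarrow\rightarrow)^{\ell}\ \uparrow\rightarrow\uparrow\leftarrow\ (\uparrow\leftarrow\downarrow\leftarrow)^{\ell}\ \uparrow\leftarrow\uparrow\rightarrow$$
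with $\ell=\lceil\sqrt m\,\rceil$, completing the last row with $E$ tiles. The compact layout fits in a square of side $O(\sqrt m)$.

A box on the lane cuts the track into exactly two parts, one containing each end. The only exception is the centre of an $M$ tile, where the robot can walk around the box. In all other cases we say that the robot is *ahead* if it is in the front part, and *behind* otherwise.

**Lemma 3.2.**

(a) *The box stays on the lane. Once it is beyond the centre of an $R$ tile, it never returns to that centre.*

(b) *Unless the box visits the centre of an $M$ tile, a robot inside the track changes sides only in two ways. A forward pull onto the centre of a $P$ tile takes it from ahead to behind. A backward pull onto the centre of a $Q$ tile takes it from behind to ahead.*

(c) *After a forward pull onto the centre of a $P$ tile, the robot makes no further forward pull and cannot get ahead, until it next enters the track through the front end.*

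**Proof.** In every tile, pulling the box from the lane to a cell off the lane would put the robot into a wall on the border of the tile. So the box stays on the lane.

Away from the centres of $M$ tiles, a forward pull requires the robot to be ahead and a backward pull requires it to be behind. If the box does not end on a centre, the robot ends on the lane, on the same side. A forward pull onto a centre puts the robot on the cell below `c` in Figure 3. A backward pull puts it on the cell right of `c`. This gives the following outcomes.

| Pull onto the centre of | $E$ | $R$ | $P$ | $Q$ |
|---|---|---|---|---|
| forward | impossible | ahead | behind | ahead |
| backward | impossible | impossible | behind | ahead |

This proves (a) and (b). In the situation of (c), the robot is behind and can only pull backwards. By (a), such pulls cannot bring the box to a $Q$ or $M$ tile. By (b), the robot remains behind. ∎

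We attach both ends of a track to a controller, which can order three kinds of *trip*:

- $F$: release the robot at the front end and readmit it at the rear end;
- $T$: release it at the rear end and readmit it at the front end;
- $V$: release it and readmit it at the front end.

The *level* of the box is the number of centres of $P$ tiles it has reached so far. By Lemma 3.2(c), a completed $F$ trip raises the level by at most one, and completed $T$ and $V$ trips do not raise it.

### 3.3 Tapes

An $F$ trip need not raise the level, because the robot can undo its last pull before leaving and use the same $P$ tile again. The robot may also move a box further than we intend. We rule out both by combining three tracks.

Fix an alphabet $\{1,\dots,s\}$. The *tape* of a nonempty word $a_1\cdots a_m$ consists of the tracks
$$P^{a_1}Q\cdots P^{a_m}Q,\qquad P^{s+1-a_1}Q\cdots P^{s+1-a_m}Q,\qquad P^mQ.$$
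A controller uses it through two operations.

- $\mathrm{read}(g)$ orders the trips $F^gVT$ on the first track, $F^{s+1-g}VT$ on the second, and $F$ on the third.
- $\mathrm{end}$ orders $VT$ on the third track.

**Lemma 3.3.** *The robot can complete $\mathrm{read}(g_1),\dots,\mathrm{read}(g_p),\mathrm{end}$ iff $g_1\cdots g_p=a_1\cdots a_m$. In that case maximal pulls suffice, and each box can be left on the centre of its last $Q$ tile.*

**Proof.** Suppose the words are equal. In an $F$ trip, the robot pulls the box to the centre of the next $P$ tile. In a $V$ trip, it pulls the box to the centre of the next $Q$ tile, and then forward once more as far as a straight pull goes. In the following $T$ trip, it pulls the box back onto that centre. All these pulls are maximal.

Conversely, suppose that the robot completes the sequence. By Lemma 3.2(b), every $F$ trip uses the centre of a $P$ tile and every $T$ trip uses the centre of a $Q$ tile. The third box therefore reaches level $m$, which gives $p\ge m$.

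On the first track there is an $F$ trip between any two $T$ trips. By Lemma 3.2(a), the $p$ trips of type $T$ use $Q$ tiles in strictly increasing order. Hence $p=m$, and the $j$-th of them uses the $j$-th $Q$ tile. The level thus rises by $a_j$ during the $j$-th read, so $g_j\ge a_j$. The same argument on the second track gives $s+1-g_j\ge s+1-a_j$. ∎

A controller therefore reads a tape by guessing its symbols, and it can complete $\mathrm{end}$ only if it has guessed the whole word correctly.

**Theorem 3.4.** *The path version of Pull-1-F is XNLP-hard when parameterized by the number $b$ of boxes. Under ETH there is a $\delta>0$ such that, for every sufficiently large fixed $b$, it has no $O(N^{\delta b})$ algorithm. In particular, ETH excludes time $f(b)N^{o(b)}$.*

**Proof.** Place controllers $C_0,\dots,C_r$ in a row, each with at most one tape. Join neighbours by a constant number of parallel corridors, one for each message and direction. The robot then carries messages along the row. The start and the goal are at two further ports of $C_0$. Each track joins two consecutive ports of its controller, so the system is planar. By Theorem 2.1 and Lemma 3.1, it needs at most $\gamma r$ boxes for a constant $\gamma$. We lay out the tracks as staircases.

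For the first claim we reduce from Longest Common Subsequence: do $r$ given strings have a common subsequence of length $\ell\geq 1$? This problem is XNLP-complete with parameter $r$ [4]. Encode each letter as a binary word of fixed length followed by a separator. The tape of $C_i$ holds the $i$-th string, and that of $C_0$ holds $1^\ell$. The controllers repeat two steps as often as the robot wishes.

1. Each of $C_1,\dots,C_r$ reads any number of binary words, each with its separator.
2. $C_0$ reads a 1. It then chooses symbols one at a time and has all of $C_1,\dots,C_r$ read each of them, stopping after the first separator.

Finally $C_1,\dots,C_r$ read any further symbols, all controllers execute $\mathrm{end}$, and $C_0$ releases the robot to the goal. By Lemma 3.3, this is possible iff step 2 is executed exactly $\ell$ times and spells a common subsequence. The board has polynomial size and can be written down in logarithmic space.

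For the second claim, take a 3-CNF formula. Let the tape of $C_i$ hold the vectors of $L_i$, each followed by a separator. Execute step 1 once. Then make sweeps in which each of $C_1,\dots,C_r$ reads one symbol. A sweep must either read only bits, at least one of them 0, or read only separators. After the first sweep of the second kind, finish as before. The goal is reachable iff (1) holds.

For fixed $r$ we have $N=O((nd)^2)$ and $d=O(v^3)$. Given a large $b$, take $r=\lfloor b/\gamma\rfloor\ge b/(2\gamma)$, and add walled-in boxes until there are $b$. An $O(N^{\delta b})$ algorithm would solve 3-SAT in time $2^{4\gamma\delta v}v^{O(1)}$. This contradicts ETH if $\delta<\sigma/(4\gamma)$. ∎

## 4 Hardness of the storage version

The proof of Theorem 3.4 spends a controller on every list. To get the exponent $b-O(1)$ we can afford only one box per list. We therefore put $r$ tracks in series and operate them all from a single controller, which does not depend on $r$.

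Let $s_1,\dots,s_r$ be bit strings. The word of track $i$ is $M$, followed by $P^{2r+2i+\beta}M$ for each bit $\beta$ of $s_i$ in order. Join the rear end of track $i$ to the front end of track $i+1$, and attach the two remaining ends to the controller. Trips now run through the whole series.

For $0\le j\le r$ and $e\in\{0,1\}$, a *round $(j,e)$* consists of the trips
$$F^{2r+2j+e+1}\,T.$$
Box $i$ *consumes* a bit when it crosses the corresponding run of $P$ tiles.

**Lemma 4.1.** *In a sequence of completed rounds, each round $(j,e)$ either leaves the level of box $i$ unchanged or makes it consume exactly its next bit $\beta$. The latter requires*
$$i<j,\qquad\text{or}\qquad i=j\ \text{ and }\ \beta\le e.\tag{2}$$
*Conversely, the robot can play the rounds with maximal pulls so that all boxes satisfying (2) consume their bits, and every box ends each round on the centre of an $M$ tile.*

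**Proof.** There are no $Q$ tiles, so during a $T$ trip every box visits the centre of an $M$ tile. Hence a box crosses only complete runs of $P$ tiles in a round.

Suppose that the robot pulls box $i$ forward onto the centre of a $P$ tile. By Lemma 3.2(c), it stays behind this box until the controller starts a new $F$ trip. So the level rises by at most one per trip, and it rises neither in the $T$ trip nor in the $F$ trip just before it. In total it rises by at most $2r+2j+e\le 4r+1$. Two runs contain at least $4r+4$ tiles $P$. One run can be crossed only if $2i+\beta\le 2j+e$, which is (2).

Conversely, if (2) holds, the robot pulls box $i$ to the centre of the next $P$ tile in each of the first $2r+2i+\beta$ trips. In the following $F$ trip it pulls the box to the centre of the next $M$ tile. At all other times it walks around the box, which rests on the centre of an $M$ tile. A box that has not yet moved is first brought to its initial $M$ centre. ∎

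**Theorem 4.2.** *There is a constant $c$ such that, under SETH, for no fixed $b>c$ can the storage version of Pull-1-F with $b$ boxes be solved in time $O(N^{b-c})$.*

**Proof.** Fix $r\ge2$, and let $L_1,\dots,L_r$ be the lists of a CNF formula.

*The strings.* For $a\in L_i$ define the block
$$B_i(a)=00\,1^{2(r-i)+1}\ \ a_1 1^{r-i+1}\ \cdots\ a_d 1^{r-i+1},$$
and let $\lambda_i$ be its length. Put $\Lambda=n\lambda_1$. The string $s_i$ consists of $(r-i)\Lambda$ ones, the $n$ blocks of $L_i$, and another $(r-i)\Lambda$ ones. Note that $00$ occurs in $s_i$ only at the beginning of a block. Let
$$K=\sum_{i=1}^r\bigl(|s_i|-\lambda_i\bigr).$$

*The schedule.* A *free round* is a round $(j,1)$ in which the robot chooses $j$, at a cost of $j$. The robot has to play the following schedule, at a total cost of exactly $K$.

1. Play $r\Lambda$ free rounds.
2. Play $(1,0),(1,0),(2,0),(2,0),\dots,(r,0),(r,0),(r,1)$.
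3. For each of the $d$ clauses, play $(1,e_1),\dots,(r,e_r),(r,1)$. The robot chooses the $e_i$ anew for each clause, and at least one must be 0.
4. Play $r\Lambda$ free rounds.

Steps 2 and 3 contain exactly $\lambda_i$ rounds with $j\ge i$. Match these rounds in order with the bits of a block $B_i(a)$. Then the two rounds $(i,0)$ of step 2 meet the initial $00$, and the round $(i,e_i)$ of clause $h$ meets $a_h$. All the other matched rounds satisfy (2) whatever the bit is.

*The controller.* The controller has a one-bit flag, initially clear, and two tapes. One tape holds $1^K$. The other holds a script over the alphabet $\{F,T,+,?,!\}$. The controller repeatedly reads a script symbol and acts as follows.

- On $F$ or $T$, it orders that trip on the series.
- On $+$, it either does nothing, or reads a 1 from the first tape and orders two $F$ trips.
- On $?$, it either orders one $F$ trip or sets the flag.
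- On $!$, it continues only if the flag is set, and clears it.

Instead of reading another symbol, it may execute $\mathrm{end}$ on both tapes and release the robot through an exit. After that it has no transitions.

In the script, a prescribed round is written out in full. A free round is written $F^{2r+2}\,{+}^{\,r}\,T$. A round $(i,e_i)$ is written $F^{2r+2i+1}\,?\,T$, and each clause ends with $!$. By Lemma 3.3, the robot can reach the exit iff it can play the schedule.

*The storage locations.* For box $i$ of the series, take the centre of its last $M$ tile. For each tape box, take the centre of its last $Q$ tile. Put one one-way gadget before the entrance of the controller and one after its exit, each with storage location cell 1. The robot starts at port $i$ of the first of these, which is a dead end.

For each door in the simulation of the controller, take one of its two standard configurations. We produce one instance for every combination of these choices. The controller is fixed, so there is a constant number of instances. Each has $r+c_0$ boxes, for an absolute constant $c_0$. We claim that some instance is solvable iff (1) holds.

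*From (1) to a solution.* Let the vector chosen from $L_i$ have $p_i$ predecessors in its list. Its block is preceded in $s_i$ by $o_i=(r-i)\Lambda+p_i\lambda_i$ bits. Since $p_i\lambda_i<\Lambda$, we have $r\Lambda>o_1\ge\dots\ge o_r\ge0$.

In the $t$-th round of step 1, choose $j=|\{i:o_i\ge t\}|$. By Lemma 4.1, box $i$ then consumes exactly $o_i$ bits. In step 3, let $e_i$ be the current coordinate of the vector chosen from $L_i$. This is allowed by (1), and every box consumes its block in steps 2 and 3.

There remain $(r-i)\Lambda+(n-1-p_i)\lambda_i$ bits of $s_i$, which are consumed in step 4 in the same way as in step 1. The total cost is the number of bits consumed in free rounds, which is $K$. The robot leaves the boxes of the two additional one-way gadgets on cell 1. Every door ends in a standard configuration, so this solves one of the instances.

*From a solution to (1).* Every box is confined to its own track or elementary gadget. The box after the exit has to be moved, so the robot plays the whole schedule. It cannot return to the tracks afterwards. Hence box $i$ consumes all of $s_i$ during the schedule.

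By Lemma 4.1, box $i$ consumes at most one bit per round, and only in rounds with $j\ge i$. The number of pairs of a round $(j,e)$ and an index $i\le j$ is
$$K+\sum_i\lambda_i=\sum_i|s_i|.$$
So box $i$ consumes a bit in *every* round with $j\ge i$.

In the two rounds $(i,0)$ of step 2 it must consume $00$. It is therefore at the beginning of a block $B_i(a)$, and we choose this $a$ from $L_i$. In the round $(i,e_i)$ of clause $h$ it consumes $a_h$, so $a_h\le e_i$. For each clause some $e_i$ is 0, which proves (1).

*The running time.* For fixed $r$, every track has $O(nd)$ tiles, and the number of tracks and gadgets is constant. With the compact layout, the system fits in a square of side $O(\sqrt{nd})$. So $N=O(nd)$. Let $c=c_0+1$ and $b=r+c_0$. An $O(N^{b-c})=O(N^{r-1})$ algorithm would decide satisfiability in time $2^{(1-1/r)v}(vd)^{O(1)}$, contradicting SETH. ∎

## 5 Hardness of variants

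A push is a pull played backwards. This transfers the last theorem to the classic game.

**Theorem 5.1.** *With the same constant $c$, under SETH, for no fixed $b>c$ can Sokoban with $b$ boxes be solved in time $O(N^{b-c})$.*

**Proof.** In the instances of Theorem 4.2, exchange the initial box positions with the storage locations. Start the robot where the solution described there ends, just above cell 1 of the last one-way gadget. If (1) holds, the reverse of that solution solves one of the new instances.

Conversely, reverse a Sokoban solution. This gives a sequence of steps and pulls that solves the pull instance, except that the robot starts on an unknown cell. The box of the first one-way gadget moves at some point, and its first move requires the robot to be on cell 1. Until then, this box cuts off the region containing cell 1 and the dead end from the rest of the board. So the robot started in this region, and could have walked to its starting cell from the prescribed one. Hence (1) holds. ∎

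The constructions also tolerate a stronger robot and sliding boxes.

**Theorem 5.2.** *Theorems 3.4 and 4.2 hold for Pull-$k$-F and PullPull-$k$-F, for every $k\ge1$ and for unbounded $k$.*

**Proof.** Only in the toggle can two boxes become adjacent. For $k\ge2$, delete the row of cell 3 from Figure 1(c). The robot then traverses the toggle by pulling both boxes at once. The boxes are confined as before, and cell 2 is the only position in which a box blocks neither port. So when the robot leaves by one port, the other is blocked. The remaining arguments are unchanged.

All pulls in our solutions are maximal. In the original toggle, the second pull is stopped by the first box. Since every PullPull move is a sequence of Pull moves, unsolvable instances remain unsolvable. ∎

Next we remove a handle.

**Theorem 5.3.** *Theorem 3.4 holds when no box can be pulled to the right.*

**Proof.** The doors and their left-right mirror images need only vertical pulls. Lay out each staircase so that the lane turns from left to down in the $P$ and $Q$ tiles, and from down to left in the others. Forward pulls then go left or down, and the backward pulls of Lemma 3.3 go up. Forbidding the fourth direction creates no new solutions. ∎

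Finally, we consider the optimization version, studied by Polishchuk [11] for storage games.

**Theorem 5.4.** *Given a path instance of Pull-1-F and a number $U$ in unary, deciding whether the goal can be reached with at most $U$ pulls is XNLP-complete with parameter $b$.*

**Proof.** A solution needs at most $N$ steps between consecutive pulls. It can therefore be guessed in polynomial time and space $O(b\log N+\log U)$.

For hardness, use the first reduction of Theorem 3.4. Its solutions use polynomially many controller transitions and pulls on tracks. Each transition needs only a bounded number of door traversals, because the simulating system has a bounded number of configurations. So a polynomial $U$ suffices for all solvable instances. ∎

## 6 Open questions

Under SETH, the best exponent for the storage version is $b\pm O(1)$. For the path version we have determined it only up to a constant factor, under ETH. The proof of Theorem 4.2 does not carry over, since without storage locations the robot could leave every box on an $M$ tile forever. Is there an $O(N^{(1-\varepsilon)b})$ algorithm for the path version when $b$ is large? We also do not know whether the path version belongs to XNLP when the number of pulls is not bounded.

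Our doors use two opposite handles, and our tracks need a third. It remains open whether the game is fixed-parameter tractable in $b$ when each box has only horizontal or only vertical handles. If it is, then this restriction, proposed in [12], is easier than the full game unless FPT = W[1].

## References

1. H. Ani, S. Asif, E. D. Demaine, J. Diomidova, D. Hendrickson, J. Lynch, S. Scheffler, A. Suhl. PSPACE-completeness of pulling blocks to reach a goal. *Journal of Information Processing* 28:929–941, 2020.
2. H. L. Bodlaender, C. Groenland, J. Nederlof, C. M. F. Swennenhuis. Parameterized problems complete for nondeterministic FPT time and logarithmic space. *FOCS*, 2021. arXiv:2105.14882.
3. J. Culberson. Sokoban is PSPACE-complete. *Fun with Algorithms*, 65–76, 1998.
4. M. Elberfeld, C. Stockhusen, T. Tantau. On the space and circuit complexity of parameterized problems: classes and completeness. *Algorithmica* 71, 2015.
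5. H. Fernau, T. Hagerup, N. Nishimura, P. Ragde, K. Reinhardt. On the parameterized complexity of the generalized Rush Hour puzzle. *CCCG*, 2003.
6. A. Hesterberg, J. Kopinsky. The parameterized complexity of Ricochet Robots. *Journal of Information Processing* 25, 2017.
7. R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62, 2001.
8. MIT Gadgets Group, J. Bosboom, E. D. Demaine, J. Diomidova, D. Hendrickson, H. Layers, J. Lynch. Walking through doors is hard, even without staircases: universality and PSPACE-hardness of planar door gadgets. arXiv:2006.01256. Conference version in *Fun with Algorithms*, 2020.
9. M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.
10. A. G. Pereira, M. Ritt, L. S. Buriol. Pull and PushPull are PSPACE-complete. *Theoretical Computer Science* 628, 2016.
11. V. Polishchuk. The box mover problem. *CCCG*, 2004.
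12. M. Ritt. Motion planning with pull moves. arXiv:1008.2952, 2010.
13. O. Temprano. A handle is enough for a hard game of Pull. arXiv:1605.08951, 2016.
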